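# Last, Random or Averaged: Statistical Accuracy Along the Adaptive Sample Size Path in Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sample size algorithms for pairwise learning follow the minimizers of a regularized empirical risk on nested subsets of the training set, and return the last one. In this paper, we ask whether the last one is the right output. We consider convex Lipschitz pairwise losses in arbitrary dimension, with a parameter $\rho\in[1,n]$ that measures how much variance is removed by using all pairs of the $n$ samples. With the best regularization, we prove that the worst-case excess risk is $\Theta(1/\sqrt{n(1+\ln\rho)})$ for the minimizer on the full training set, $\Theta(1/\sqrt{n\sqrt\rho})$ for the minimizer on a subset of random size, and $\Theta(1/\sqrt{n\rho})$ for the average of the nested minimizers. For degenerate losses, the three rates are $1/\sqrt{n\ln n}$, $n^{-3/4}$ and $1/n$. Thus, discarding a random number of samples improves the worst-case rate by a polynomial factor. We also determine the level of smoothness that removes this effect.

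## Introduction

In ranking, AUC maximization and similarity learning, a model $w$ is evaluated by a loss $L(w;z,z')$ of two samples. A training set of size $n$ then supplies about $n^2$ dependent loss terms. Gu, Huo, and Huang (2019) proposed the AdaDSG algorithm for such problems. It solves regularized problems on growing, nested subsets, and stops once the problem on the full training set is solved to the accuracy $\mathcal O(1/\sqrt n)$.

This scheme takes the regularized minimizer on the full training set as its target, and uses the earlier minimizers only as warm starts. The choice is safe at the accuracy $1/\sqrt n$. However, an average over all pairs can be much more accurate than that. Its error is of order $\sigma/\sqrt n+1/n$, where $\sigma$ measures the effect of one sample after its partner has been averaged out (Hoeffding, 1948). This leads to our question: *which point built from the nested minimizers inherits this accuracy?*

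We compare three outputs, *i.e.*, the *last* minimizer, the minimizer at a *random* sample size, and the *average* of the minimizers. Their worst-case rates are all different, and the last minimizer is the worst. Table 1 summarizes the results.

Table 1: Worst-case excess risk with the best regularization parameter. (The Lipschitz constant and the norm of the solution are at most 1, and $\rho=\min\{n,4/\sigma^2\}$.)

| Output | Reference | General $\sigma$ | $\sigma=0$ |
|---|---|---|---|
| Last | Stability analysis, *e.g.*, Agarwal and Niyogi (2009) | $\mathcal O(n^{-1/2})$ | $\mathcal O(n^{-1/2})$ |
| Last | Theorem 1 | $\Theta(n^{-1/2}(1+\ln\rho)^{-1/2})$ | $\Theta((n\ln n)^{-1/2})$ |
| Random | Theorem 2 | $\Theta(n^{-1/2}\rho^{-1/4})$ | $\Theta(n^{-3/4})$ |
| Averaged | Theorem 3 | $\Theta(n^{-1/2}\rho^{-1/2})$ | $\Theta(n^{-1})$ |

**Contributions.** This paper establishes three results.

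1. We find the exact order of the worst-case excess risk of regularized empirical risk minimization. A variance reduction by the factor $\rho$ improves the classical stability bound by the factor $1+\ln\rho$, and by no more.
2. We show that a random sample size raises this factor to $\sqrt\rho$, and that no rule for selecting one of the minimizers does better. Averaging them raises it to $\rho$.
3. For $\beta$-smooth losses and regularization parameter $\lambda$, we show that the last minimizer starts to lose accuracy at the threshold $\beta\asymp\lambda n$.

**Organization.** We first review related work and state the problem. We then analyze the three outputs, discuss smooth losses, and conclude. All proofs are in the Appendix.

## Related Work

Our results connect adaptive sample size algorithms with the generalization theory of regularized minimizers. We review the two topics in turn.

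### Adaptive Sample Size Algorithms

Daneshmand, Lucchi, and Hofmann (2016) and Mokhtari and Ribeiro (2017) used nested samples to reduce the cost of optimizing univariate losses. Gu, Huo, and Huang (2019) treated smooth pairwise losses, and AlQuabeh and Abdurahimov (2022) gave a proximal extension. In these works, nesting serves a computational purpose.

Randomizing or averaging over prefixes of the sample is a known device in online-to-batch conversion (Helmbold and Warmuth, 1995; Cesa-Bianchi, Conconi, and Gentile, 2004; Aden-Ali et al., 2023). The usual analysis bounds the risk of the average by that of the random output. Table 1 shows that this step loses a polynomial factor in our setting.

### Generalization of Regularized Minimizers

Uniform stability gives a generalization gap of $\mathcal O(1/(\lambda n))$ for convex Lipschitz losses (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009). Agarwal and Niyogi (2009) and Lei, Ledent, and Kloft (2020) developed pairwise versions. To our knowledge, this was the best dimension-free bound for the regularized minimizer without smoothness. Yang et al. (2021) reached the resulting rate $1/\sqrt n$ with $\mathcal O(n)$ gradients. Clémençon, Lugosi, and Vayatis (2008) obtained faster rates from the Hoeffding decomposition, under capacity conditions on the hypothesis class. Such conditions also underlie the analyses of sampled pairs by Clémençon, Colin, and Bellet (2016) and Davy, Clémençon, and Laclau (2026). We impose no capacity condition.

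Our lower bounds borrow two ideas from univariate convex learning. The first is a penalty that vanishes on the training set but not on new samples (Shalev-Shwartz et al., 2009; Feldman, 2016). The second, used for Theorems 2 and 4, is to encode the sample in a linear term and tie this encoding to a bad solution through a convex function (Burla and Livni, 2026). In those works, suitable regularization restores the optimal rate. Here, no choice of $\lambda$ does.

## Pairwise Learning Problem on Nested Samples

Let $z_1,\dots,z_n$ be i.i.d. with $n\ge16$, and let $\mathcal S_m=(z_1,\dots,z_m)$. Let $L(w;z,z')$ be an integrable loss on $w\in\mathbb R^d$, symmetric in $z$ and $z'$. The expected risk is $\mathcal L(w)=\mathbb E L(w;z,z')$. For $\lambda>0$, define

$$R_m(w)=\binom m2^{-1}\sum_{i<j\le m}L(w;z_i,z_j)+\frac\lambda2\|w\|^2,\qquad w_m^*=\operatorname*{argmin}_w R_m(w).$$

We keep $\lambda$ fixed over the last doubling of the sample size, $I=\{m:n/2<m\le n\}$. The three outputs are

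$$w^{\rm last}=w_n^*,\qquad w^{\rm rand}=w_M^*,\qquad w^{\rm avg}=\frac1{|I|}\sum_{m\in I}w_m^*,$$

where $M$ is uniform on $I$ and independent of the samples.

**Assumption 1** (Convexity and Lipschitz continuity)**.** *Each function $L(\cdot;z,z')$ is convex and $G$-Lipschitz.*

**Assumption 2** (Effect of one sample)**.** *For each $z$, the function $w\mapsto\mathbb E_{z'}L(w;z,z')-\mathcal L(w)$ is $\sigma$-Lipschitz, where $0\le\sigma\le2G$.*

**Assumption 3** (Bounded solution)**.** *The risk $\mathcal L$ has a minimizer $w^*$ with $\|w^*\|\le D$.*

Assumption 2 is automatic for $\sigma=2G$. The case $\sigma=0$ is that of degenerate U-statistics. We write

$$\rho=\min\Big\{n,\frac{4G^2}{\sigma^2}\Big\},\qquad \Lambda=1+\ln\rho,\qquad V=\frac G{\sqrt{n\rho}}\asymp\frac\sigma{\sqrt n}+\frac Gn .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Remark 1** (Large $\rho$)**.** *Consider similarity learning with the score $x^\top Wx'$, where $W$ is symmetric, and a convex 1-Lipschitz loss of the score. Suppose that $\|x\|\le1$ and that the eigenvalues of $\mathbb E xx^\top$ are at most $1/p$, as for isotropic features in $\mathbb R^p$. Then $\mathbb E_{x'}|x^\top(W-W')x'|\le\|W-W'\|_F/\sqrt p$. Thus we can take $G=1$ and $\sigma=2/\sqrt p$, so that $\rho=\min\{n,p\}$.*

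We measure an output by its improvement over the stability bound $G^2/(\lambda n)$.

**Definition 1** (Gain)**.** *An output $\hat w$ has gain $F=F(\rho)\ge1$ if the following two statements hold for all $n,G,\sigma,D$.*

*(a) For every problem satisfying Assumptions 1–3 and every $\lambda>0$,*

$$\mathbb E\mathcal L(\hat w)-\mathcal L(w^*)-\frac{\lambda D^2}2\lesssim\frac{G^2}{\lambda nF}.$$

*(b) There is a problem satisfying Assumptions 1–3 with $w^*=0$ on which, with probability at least $0.99$,*

$$\mathcal L(\hat w)-\mathcal L(w^*)\gtrsim\frac{G^2}{\lambda nF}\quad\text{for all }\lambda>0\text{ simultaneously}.$$

The gain determines the statistical accuracy of the output, by which we mean its worst-case excess risk after tuning $\lambda$.

**Proposition 1.** *If one of the three outputs has gain $F$, then its expected excess risk is $\mathcal O(GD/\sqrt{nF})$ for $\lambda=G/(D\sqrt{nF})$. On some problem it is $\Omega(GD/\sqrt{nF})$, even if $\lambda$ is chosen after seeing the samples.*

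## Statistical Accuracy of the Nested Minimizers

In this section, we determine the gain of each output. Table 1 then follows from Proposition 1.

### Statistical Accuracy and the Last Minimizer

We first bound the dependence of $w_n^*$ on two of its samples.

**Lemma 1.** *Under Assumptions 1 and 2,*

$$\mathbb E\big\|w_n^*-\mathbb E[w_n^*\mid\mathcal S_{n-2}]\big\|^2\lesssim\Big(\frac G{\lambda n\Lambda}\Big)^2 .$$

The logarithm in Lemma 1 is the true order of the improvement.

**Theorem 1.** *The output $w^{\rm last}$ has gain $1+\ln\rho$.*

**Remark 2** (Difference from univariate losses)**.** *Suppose that a univariate loss differs from its expectation by a $\sigma$-Lipschitz function. Replacing one sample then moves the regularized minimizer by at most $2\sigma/(\lambda n)$, and the generalization gap is at most $2\sigma^2/(\lambda n)$. Thus the univariate minimizer benefits fully from small noise. The pairwise analogue would be the bound $\mathcal O(V^2/\lambda)$, which fails by the factor $\rho/\Lambda$.*

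### Statistical Accuracy and a Random Minimizer

The next lemma shows that the path cannot be very unstable at many sample sizes at once.

**Lemma 2.** *Under Assumptions 1 and 2,*

$$\sum_{m\in I}\mathbb E\|w_m^*-w_{m-1}^*\|^2\lesssim\frac{V^2}{\lambda^2}.$$

**Theorem 2.** *The output $w^{\rm rand}$ has gain $\sqrt\rho$. Moreover, the lower bound (b) holds for all $w_m^*$, $m\in I$, on the same problem and the same event.*

**Remark 3.** *For $\sigma=0$, the minimizer can have excess risk of order $1/\sqrt{n\ln n}$ at any prescribed sample size. On every such problem, however, most sample sizes in $I$ give $\mathcal O(n^{-3/4})$ with a suitable $\lambda$. By the second part of Theorem 2, selecting $m\in I$ and $\lambda$ by validation cannot improve this worst-case rate.*

### Statistical Accuracy and the Averaged Minimizer

Averaging goes beyond every selection rule, because the harmful parts of different minimizers are only weakly correlated.

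**Theorem 3.** *The output $w^{\rm avg}$ has gain $\rho$.*

**Remark 4.** *With $\lambda=V/D$, the average has excess risk $\mathcal O(DV)$. This holds even on the problem from Theorem 2 and Proposition 1, where every minimizer on the path, for every $\lambda$, has excess risk $\Omega(\rho^{1/4}DV)$.*

## Statistical Accuracy for Smooth Losses

The analysis of AdaDSG assumes that the loss has a Lipschitz gradient. We now show how much smoothness the last minimizer needs.

**Theorem 4.** *Let $\kappa=\beta/(\lambda n)$, and consider problems satisfying Assumptions 1–3 whose losses have $\beta$-Lipschitz gradients. On every such problem,*

$$\mathbb E\mathcal L(w_n^*)-\mathcal L(w^*)-\frac{\lambda D^2}2\lesssim(1+\kappa)^2\frac{V^2}\lambda .$$

*If $\sigma>0$ and $\kappa\ge1$, then on some such problem with $w^*=0$,*

$$\mathbb E\mathcal L(w_n^*)-\mathcal L(w^*)\gtrsim\min\{\kappa,\sqrt\rho\}\frac{V^2}\lambda .$$

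**Remark 5.** *As $\rho\to\infty$, the last minimizer keeps the term $\mathcal O(V^2/\lambda)$ of the average exactly when $\beta=\mathcal O(\lambda n)$. This includes the setting of AdaDSG, where $\beta$ is constant and $\lambda\asymp1/\sqrt n$. For $\lambda=V/D$, the threshold is $\beta\asymp(G/D)\sqrt{n/\rho}$, which is only a constant when $\rho=n$.*

## Conclusion

We determined the worst-case statistical accuracy of three outputs of the adaptive sample size path. When all pairs reduce the variance by a factor $\rho$, the last minimizer gains $1+\ln\rho$, a random minimizer gains $\sqrt\rho$, and the average gains $\rho$. The results concern exact minimizers. The lower bounds in Theorems 1, 2 and 4 use specially constructed losses in dimension at least exponential in $n$, and make no claim about a particular loss such as the AUC hinge loss. The smallest dimension in which the separation occurs, and the cheapest way to approximate the average, remain open.

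## Appendix

### Preliminaries for the Upper Bounds

We may assume that $L$ is differentiable in $w$. Indeed, convolution in $w$ with a narrow mollifier preserves Assumptions 1 and 2. It changes the loss, and hence the minimizers, by a uniformly small amount. The point $w^*$ is used only as a comparator.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We use the Hoeffding decomposition (Hoeffding, 1948; Efron and Stein, 1981). A square-integrable function $u$ of the samples is a sum of orthogonal components $u_B$, $B\subseteq[n]$. The component $u_B$ depends only on the samples indexed by $B$, and has mean zero in each of them. Conditioning on a set of samples keeps exactly the components indexed by its subsets.

Fix $m$. By symmetry, the second moment of a component of $w_m^*$ depends only on $|B|$. Call it $\nu_{|B|}$. Let $\mu_r=\mathbb E[w_m^*\mid\mathcal S_{m-r}]$ and $s_r=\mathbb E\|w_m^*-\mu_r\|^2$. Counting components gives

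$$d_r:=s_r-s_{r-1}=\sum_k\binom{m-r}k\nu_{k+1},\qquad q_r:=d_{r-1}-d_r=\sum_k\binom{m-r}k\nu_{k+2}.\tag{1}$$

In particular, $s_r$ is nondecreasing and $d_r$ is nonincreasing.

Let $\mathcal T_m=\mathbb EL(w_m^*;z_1,z_2)$ be the expected training loss. We have

$$\mathcal T_m\le\mathcal L(w^*)+\frac{\lambda D^2}2,\qquad \mathbb E\mathcal L(w_m^*)\le\mathcal T_m+2G\sqrt{s_2}.\tag{2}$$

The first inequality follows from $R_m(w_m^*)\le R_m(w^*)$. The second follows from $\mathbb E\mathcal L(\mu_2)=\mathbb EL(\mu_2;z_{m-1},z_m)$ and Lipschitz continuity.

**Lemma 3.** *Let $u$ be a bounded function of $\mathcal S_n$. Write $u=v+Y+Y'+X$, where the four terms collect the components involving neither of $z_{n-1},z_n$, only the first, only the second, and both. Then*

$$\mathbb E\mathcal L(v)\le\mathbb EL(u;z_{n-1},z_n)+\sigma\|Y\|_{L^2}+\sigma\|Y'\|_{L^2}+G\|X\|_{L^2}.$$

*Proof.* Let $g=\nabla L(v;z_{n-1},z_n)$. Convexity gives $\mathbb EL(u;z_{n-1},z_n)\ge\mathbb E\mathcal L(v)+\mathbb E\langle g,Y+Y'+X\rangle$. The vector $Y$ does not depend on $z_n$ and has mean zero in $z_{n-1}$. Hence

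$$\mathbb E\langle g,Y\rangle=\mathbb E\langle\mathbb E_{z_n}g-\nabla\mathcal L(v),Y\rangle\ge-\sigma\|Y\|_{L^2}.$$

The same holds for $Y'$, and $\|g\|\le G$ handles $X$. ∎

### Proof of Lemma 1 and Theorem 1(a)

Take $m=n$, $w=w_n^*$ and $g_{ij}=\nabla L(w;z_i,z_j)$. The average of the $g_{ij}$ is $-\lambda w$, so

$$\lambda s_r=\lambda\mathbb E\langle w,w-\mu_r\rangle=\binom n2^{-1}\sum_{i<j}\mathbb E\langle g_{ij},\mu_r-w\rangle .$$

Let $r\ge2$. A term with $i,j\le n-r$ is at most $\mathbb EL(\mu_r;z_i,z_j)-\mathcal T_n$, which is nonpositive by Jensen's inequality. The other pairs form a fraction at most $2r/n$ of all pairs. By symmetry, each of their terms equals

$$\alpha_r=\mathbb E\langle g_{1n},\mu_r-w\rangle\quad\text{or}\quad\alpha_r'=\mathbb E\langle g_{n-1,n},\mu_r-w\rangle .$$

Thus, for some $\pi_r\in[0,1]$,

$$\frac{\lambda n}2\cdot\frac{s_r}r\le\pi_r\alpha_r+(1-\pi_r)\alpha_r'.\tag{3}$$

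We bound many values of $r$ together. Fix $2\le R\le n$ and weights $t_2,\dots,t_R\in[0,1]$ with sum $T>0$. We apply Lemma 3 to

$$u=\frac1T\sum_{r=2}^Rt_r\,\mathbb E[w\mid\mathcal S_{n-r},z_{n-1},z_n].$$

Here $v=T^{-1}\sum_rt_r\mu_r$, and $\mathbb EL(u;z_{n-1},z_n)\le\mathcal T_n$ by Jensen's inequality. By (1), the $X$-parts of the conditional expectations with indices $r$ and $r'$ have expected inner product $q_{\max\{r,r'\}}$. For the $Y$-parts it is $d_{\max\{r,r'\}}$. Therefore, using summation by parts for the first sum,

$$T^2\|X\|_{L^2}^2\le\sum_{r=2}^R2(r-1)q_r\le2s_R,\qquad T^2\|Y\|_{L^2}^2\le\sum_{r=2}^R2(r-1)d_r\le2Rs_R .$$

The second bound also holds for $Y'$. Since $d_{r+1}\le d_r$, it also holds for the part $Z$ of $v$ that involves $z_1$.

Now $\mathbb EL(v;z_{n-1},z_n)=\mathbb E\mathcal L(v)$. Since $v-Z$ is independent of $z_1$, Assumption 2 gives $\mathbb EL(v;z_1,z_n)\le\mathbb E\mathcal L(v)+\sigma\|Z\|_{L^2}$. By convexity, $\mathbb E\langle g_{ij},v-w\rangle\le\mathbb EL(v;z_i,z_j)-\mathcal T_n$. Together with Lemma 3, these facts yield

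$$\max\Big\{\sum_rt_r\alpha_r,\ \sum_rt_r\alpha_r'\Big\}\le(G+3\sigma\sqrt R)\sqrt{2s_R}.$$

Apply this with the weights $\pi_r$ and $1-\pi_r$, and put $H_R=\sum_{r=2}^Rs_r/r$. From (3),

$$\lambda nH_R\le4(G+3\sigma\sqrt R)\sqrt{2s_R}.\tag{4}$$

The case $R=2$ gives $s_2\lesssim G^2/(\lambda n)^2$, which proves Lemma 1 for $\rho<16$.

Let $\rho\ge16$ and $s_2>0$. For $R\le\rho$ we have $\sigma\sqrt R\le2G$, so (4) gives $H_R^2\le Ks_R$ with $K=1568G^2/(\lambda n)^2$. Since $s_R=R(H_R-H_{R-1})$, it follows that

$$\frac1{H_{R-1}}-\frac1{H_R}\ge\frac1{KR}\qquad(3\le R\le\rho).$$

Let $R_0=\lfloor\sqrt\rho\rfloor$. Summing over $R_0<R\le\rho$ gives $1/H_{R_0}\ge(\ln\rho)/(4K)$. Also, $H_{R_0}\ge s_2\sum_{r=2}^{R_0}1/r\ge s_2(\ln\rho)/4$. Hence $s_2\le16K/\ln^2\rho$. This proves Lemma 1, and (2) gives Theorem 1(a). ∎

### Proof of Lemma 2 and Theorem 2(a)

Let $\bar w$ minimize $\mathcal L(w)+\frac\lambda2\|w\|^2$, and put $x_m=w_m^*-\bar w$. Define

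$$\xi_{ij}=\nabla L(\bar w;z_i,z_j)-\nabla\mathcal L(\bar w),$$

$$b_{ij}(x)=L(\bar w+x;z_i,z_j)-L(\bar w;z_i,z_j)-\langle\nabla L(\bar w;z_i,z_j),x\rangle\ge0 .$$

Let $\xi_m$ and $b_m$ be their averages over the pairs in $\mathcal S_m$. Then $x_m$ minimizes

$$Q_m(x)=\langle\xi_m,x\rangle+b_m(x)+\frac\lambda2\|x\|^2 .$$

Denote the minimum value by $Q_m^*$. Comparison with $x=0$ and the Hoeffding decomposition give

$$-\frac{\|\xi_m\|^2}{2\lambda}\le Q_m^*\le0,\qquad b_m(x_m)\le\frac{\|\xi_m\|^2}{2\lambda},\qquad\mathbb E\|\xi_m\|^2\le\frac{4\sigma^2}m+\frac{2G^2}{m(m-1)}.\tag{5}$$

By strong convexity of $Q_{m-1}$,

$$\frac\lambda2\|x_m-x_{m-1}\|^2\le Q_m^*-Q_{m-1}^*+\langle\xi_{m-1}-\xi_m,x_m\rangle+(b_{m-1}-b_m)(x_m).$$

The inner product has mean zero, because $\mathbb E\langle\xi_{ij},x_m\rangle$ is the same for all pairs in $\mathcal S_m$. Since $b_{ij}\ge0$, we have $b_{m-1}-b_m\le2b_m/(m-2)$. Take expectations and sum over $m\in I$. The minimum values telescope, and (5) bounds the total by $\mathcal O(V^2/\lambda)$. This proves Lemma 2.

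Let $\Delta_m=\mathbb E\|w_m^*-w_{m-1}^*\|^2$. Conditional expectation is the best $L^2$ approximation, so the quantities (1) for $w_m^*$ satisfy

$$d_2\le d_1\le\Delta_m.\tag{6}$$

Hence $s_2\le2\Delta_m$. By Cauchy–Schwarz and Lemma 2, the average of $2G\sqrt{2\Delta_m}$ over $I$ is $\mathcal O(GV/(\lambda\sqrt n))$. With (2), this proves Theorem 2(a). ∎

### Proof of Theorem 3(a)

Let $w_m'$ be the regularized minimizer on $(\mathcal S_{m-2},z_{n-1},z_n)$. We apply Lemma 3 to $u=|I|^{-1}\sum_{m\in I}w_m'$. By convexity and (2),

$$\mathbb EL(u;z_{n-1},z_n)\le\mathcal L(w^*)+\lambda D^2/2 .$$

In this case $v=|I|^{-1}\sum_m\mathbb E[w_m^*\mid\mathcal S_{m-2}]$. Thus $|I|(w^{\rm avg}-v)$ is the sum over $m$ of the two martingale difference sequences

$$w_m^*-\mathbb E[w_m^*\mid\mathcal S_{m-1}]\quad\text{and}\quad\mathbb E[w_m^*\mid\mathcal S_{m-1}]-\mathbb E[w_m^*\mid\mathcal S_{m-2}].$$

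By (6) and Lemma 2, $\|w^{\rm avg}-v\|_{L^2}\lesssim V/(\lambda n)$. The $Y$-part of $w_m'$ has second moment $d_2\le\Delta_m$, so $\|Y\|_{L^2}=\|Y'\|_{L^2}\lesssim V/(\lambda\sqrt n)$.

It remains to bound $X$. Let $X_{m,k}$ collect the components of $w_m'$ involving $z_{n-1}$, $z_n$ and exactly $k$ other samples. We count shared components, as in the maximal correlation bound of Dembo, Kagan, and Shepp (2001). For $m\le m'$, only a fraction

$$\binom{m-2}k\Big/\binom{m'-2}k\le(1-k/n)^{m'-m}$$

of the components of $X_{m',k}$ can correlate with $X_{m,k}$. Hence

$$\mathbb E\langle X_{m,k},X_{m',k}\rangle\le(1-k/n)^{|m-m'|/2}\|X_{m,k}\|_{L^2}\|X_{m',k}\|_{L^2}.$$

For fixed $m$, these coefficients sum over $m'$ to at most $\min\{n,4n/k\}\le5n/(k+1)$. Different values of $k$ are orthogonal, so

$$|I|^2\|X\|_{L^2}^2\le5n\sum_{m\in I}\sum_k\frac{\|X_{m,k}\|_{L^2}^2}{k+1}.$$

For each $m$, (1) and (6) show that the inner sum is

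$$\sum_k\binom{m-2}k\frac{\nu_{k+2}}{k+1}=\frac1{m-1}\sum_k\binom{m-1}{k+1}\nu_{k+2}\le\frac{\Delta_m}{m-1}.$$

Therefore $\|X\|_{L^2}\lesssim V/(\lambda n)$. Lemma 3 and Lipschitz continuity now give

$$\mathbb E\mathcal L(w^{\rm avg})-\mathcal L(w^*)-\frac{\lambda D^2}2\lesssim\Big(\frac\sigma{\sqrt n}+\frac Gn\Big)\frac V\lambda\asymp\frac{G^2}{\lambda n\rho}.\qquad∎$$

### Preliminaries for the Lower Bounds

Samples are uniform on $[N]$, and $o(1)$ refers to $N\to\infty$ with the other parameters fixed. We work on the event that the $n$ samples are distinct, whose probability tends to one.

The losses for Theorems 1–3 are positively homogeneous in $w$. The minimizers and their risks then scale as $1/\lambda$, so it suffices to take $\lambda=1$. Multiplying such a loss by $a$ multiplies these risks by $a^2$. We may therefore take $G=1$ and verify Assumptions 1 and 2 only up to absolute constants.

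The next lemma turns a nearly degenerate loss into an exactly degenerate one.

**Lemma 4.** *Consider a Euclidean space with an orthogonal basis labeled by subsets of $[N]$ of size at most $n$. Let $\mathcal G$ be a family of at most $4N^n$ vectors. For $g\in\mathcal G$, let $g^{zz'}=g^{z'z}$ differ from $g$ only in coordinates whose labels contain $z$ and $z'$. Suppose that all these vectors have norm $\mathcal O(1)$. Then, for large $N$, there is a symmetric, convex, positively homogeneous and $\mathcal O(1)$-Lipschitz loss $P$ such that*

1. *$|P(w;z,z')-\max_g\langle g^{zz'},w\rangle|\le o(1)\|w\|$, uniformly in $w,z,z'$;*
2. *$\mathbb E_{z'}P(w;z,z')$ does not depend on $z$ and is at least $\max_g\langle g,w\rangle$.*

*Proof.* Put $\tau=N^{-1/8}$ and

$$\Phi(w)=\tau\|w\|\ln\sum_g\exp\frac{\langle g,w\rangle}{\tau\|w\|},\qquad\Phi(0)=0 .$$

Define $\Phi_{zz'}$ in the same way from the vectors $g^{zz'}$. The perspective of log-sum-exp is jointly convex and nondecreasing in its scale, so these functions are convex. Each exceeds the corresponding maximum by an amount in $[0,\tau\|w\|\ln|\mathcal G|]$.

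For orthonormal $w,u$, let $p_g\propto\exp(\langle g,w\rangle/\tau)$ be a distribution on $\mathcal G$, with entropy $\operatorname{Ent}(p)$. Differentiation gives

$$\partial_u^2\Phi(w)=\tau^{-1}\operatorname{Var}_p\langle g,u\rangle+\tau\operatorname{Ent}(p).$$

Let $\Pi_{z'}$ project onto the coordinates whose labels contain $z'$, and put $\delta=\|\Pi_{z'}w\|+\|\Pi_{z'}u\|$. Then $\mathbb E_{z'}\delta\le2\sqrt{n/N}$. Replacing $g$ by $g^{zz'}$ changes the inner products and $\Phi(w)$ by $\mathcal O(\delta)$, and changes $p$ by $\mathcal O(\delta/\tau)$ in $\ell_1$. It therefore changes the second derivative by $\mathcal O(\delta/\tau^2+\tau\ln|\mathcal G|)$.

Consequently, $r_z=\mathbb E_{z'}\Phi_{zz'}-\Phi$ satisfies $|r_z(w)|\le\zeta$ and $|\partial_u^2r_z(w)|\le\zeta$ for a uniform $\zeta=o(1)$. Put $c_z(w)=\zeta\|w\|-r_z(w)$. Away from the origin, its Hessian is nonnegative on $w^\perp$ and, by homogeneity, annihilates $w$. By continuity, $c_z$ is convex everywhere. Also, $0\le c_z\le2\zeta\|w\|$.

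Take $P=\Phi_{zz'}+c_z+c_{z'}$. Its mean over $z'$ is $\Phi+\zeta\|w\|+\mathbb E_{z'}c_{z'}$, so both properties hold. Finally, a convex homogeneous function bounded by $\mathcal O(\|w\|)$ is $\mathcal O(1)$-Lipschitz. ∎

### Proof of Theorem 1(b)

The coordinates of the model will be labeled by sets of samples. A linear term rewards the training pairs, and a penalty forces this reward to spread to large subsets of the training set.

**Step 1: The space.** Let $k_0=n/\rho$, $\varepsilon=1/(n\Lambda)$, and

$$\omega_k=\frac1n+\frac1{k^2}+\frac1{\Lambda\sqrt{k\max\{k,k_0\}}},\qquad2\le k\le n .$$

This sequence is nonincreasing, $\omega_{k+j}\ge\omega_k/4$ for $j\le2$, and $\Omega:=\sum_k\omega_k\le5$. Take orthogonal vectors $e_B$, for $B\subseteq[N]$ with $2\le|B|\le n$, such that $\|e_B\|^2=\binom n{|B|}/\omega_{|B|}$. Put $e_B=0$ for other sizes. For $|J|\in\{1,2\}$, define a linear map on this basis by $U_Je_B=e_{B\cup J}$.

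For a set $A$ of size $n$, let $a_{A,k}$ be the average of $e_B$ over the $k$-subsets of $A$. For a sequence $c=(c_k)$, write $c_A=\sum_kc_ka_{A,k}$. Then

$$\|c_A\|^2=\sum_k\frac{c_k^2}{\omega_k},\qquad\|U_Jc_A\|^2\le64\sum_k\frac{c_k^2}{\omega_k}\Big(\frac nk\Big)^{|J|}.\tag{7}$$

For the inequality, split the sets $B$ into at most four classes according to $J\setminus B$. On each class, $B\mapsto B\cup J$ is injective, and we use $\binom n{k+j}/\binom nk\le(n/k)^j$.

The vector $u_A=\sum_k\omega_ka_{A,k}$ satisfies $\|u_A\|^2=\Omega$ and $\langle e_B,u_A\rangle=\mathbf 1[B\subseteq A]$ for $|B|\ge2$. Hence

$$\langle x-U_Jx,u_A\rangle=0\quad\text{for every vector }x\text{ and every }J\subseteq A.\tag{8}$$

**Step 2: An optimality certificate.** Fix $A$ and abbreviate $a_k=a_{A,k}$. For $2\le k<n$, draw $J\subseteq A$ uniformly, with $|J|=1$ if $k<k_0$ and $|J|=2$ otherwise. By symmetry,

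$$\mathbb E_J(a_k-U_Ja_k)=p_k\big[(a_k-a_{k+1})+\theta_k(a_{k+1}-a_{k+2})\big].\tag{9}$$

Here $p_k\ge(n-k)/n$ is the probability that $J$ enlarges a given $k$-subset, and $\theta_k$ is the conditional probability that it adds two elements. Thus $\theta_k$ is either $0$ or $(n-k-1)/(n+k-1)$, and $\theta_{n-1}=0$.

Let $\Omega_k=\sum_{l>k}\omega_l$. Define $\varphi_2=\Omega_2$ and $\varphi_k=\Omega_k-\theta_{k-1}\varphi_{k-1}$. Induction gives $\Omega_k-\Omega\le\varphi_k\le\Omega$, so $|\varphi_k|\le\Omega$. Monotonicity of $\omega$ gives $\Omega_k\le\Omega(n-k)/(n-1)$. Since $\theta_{k-1}\le(n-k)/n$, the recursion then yields $|\varphi_k|\le3\Omega(n-k)/n$. The numbers $\varepsilon\varphi_k/p_k$ are therefore at most $15\varepsilon$ in absolute value.

Let $f_k$ equal these numbers for $k<k_0$, let $h_k$ equal them for $k_0\le k<n$, and set all other entries to zero. Multiply (9) by $\varepsilon\varphi_k/p_k$ and sum over $k$. This gives

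$$\mathbb E_{|J|=2}(h_A-U_Jh_A)+\mathbb E_{|J|=1}(f_A-U_Jf_A)=\varepsilon\sum_{k=2}^{n-1}\Omega_k(a_k-a_{k+1})=\varepsilon(\Omega a_2-u_A).\tag{10}$$

Also let $y_k=n^{-1}\mathbf 1[k\ge n/2]$, so that $\langle y_A,u_A\rangle\ge1/2$. The sums in (7) satisfy

$$\sum_k\frac{h_k^2n^2}{\omega_kk^2}\lesssim\varepsilon^2n^2\Lambda\sum_{k_0\le k\le n}\frac1k\le1,\qquad\sum_k\frac{y_k^2n^2}{\omega_kk^2}\le4,\qquad\sum_k\frac{f_k^2n}{\omega_kk}\lesssim\varepsilon^2n\Lambda k_0\le\frac1\rho .$$

Moreover, $\varepsilon\|e_J\|\le\sqrt2$ for $|J|=2$.

**Step 3: The loss.** Let $\mathcal G$ consist of all $\pm h_A$ and $\pm y_A$. For $J=\{z,z'\}$, put $g^{zz'}=g-U_Jg-\varepsilon\Omega e_J$. By Step 2, Lemma 4 applies and provides a loss $P$. Define

$$L(w;z,z')=P(w;z,z')+\frac{\ell(w;z)+\ell(w;z')}2,\qquad\ell(w;z)=\max_A|\langle f_A-U_{\{z\}}f_A,w\rangle|.$$

If $\rho=n$, then $\ell=0$. Otherwise $\sigma=2/\sqrt\rho$, and $\ell$ is $\mathcal O(\sigma)$-Lipschitz. Thus Assumptions 1 and 2 hold up to constants. Since $\mathcal L(w)\ge\max_A|\langle y_A,w\rangle|$ and $\mathcal L(0)=0$, we can take $w^*=0$.

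**Step 4: The minimizer.** Let $A$ be the training set. Let $\tilde R_n$ be the regularized empirical risk with $P$ replaced by $\max_g\langle g^{zz'},w\rangle$. Choosing $h_A$ and $f_A$ in the maxima and using (10), we get

$$\tilde R_n(w)\ge-\varepsilon\langle u_A,w\rangle+\tfrac12\|w\|^2=\tfrac12\|w-\varepsilon u_A\|^2-\tfrac12\varepsilon^2\Omega .$$

By (8), equality holds at $w=\varepsilon u_A$. Since $|R_n-\tilde R_n|\le o(1)\|w\|$ and $\|w_n^*\|=\mathcal O(1)$, it follows that $\|w_n^*-\varepsilon u_A\|=o(1)$. For large $N$,

$$\mathcal L(w_n^*)\ge\langle y_A,w_n^*\rangle\ge\frac\varepsilon4=\frac1{4n\Lambda}.\qquad∎$$

### Proof of Theorems 2(b) and 3(b)

Let $e_z$ be the standard basis of $\mathbb R^N$, and put $\bar e_z=e_z-N^{-1}\mathbf 1$. Define

$$\chi(z,z')=\big(\sigma(\bar e_z+\bar e_{z'}),\ \bar e_z\otimes\bar e_{z'}+\bar e_{z'}\otimes\bar e_z\big).$$

Then $\|\chi\|\le5$, $\mathbb E\chi=0$ and $\|\mathbb E_{z'}\chi\|\le\sigma$. For $A\subseteq[N]$ with $|A|\in I$, let $\chi_A$ be the average of $\chi$ over the pairs in $A$.

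Replacing $\bar e_z$ by $e_z$ changes all inner products by $o(1)$, and after this replacement the following facts hold.

- For $|A|=m$, we have $\|\chi_A\|^2=4\sigma^2/m+4/(m(m-1))\asymp V^2$.
- For $A\subseteq A'$, we have $\langle\chi_A,\chi_{A'}\rangle=\|\chi_{A'}\|^2$.
- For $z\in A\setminus A'$, the coordinates involving $z$ carry at least a fraction $1/n$ of $\|\chi_A\|^2$, and vanish in $\chi_{A'}$.

Put $\eta^2=1/(4n)$. By the third fact, the cosine between $\chi_A$ and $\chi_{A'}$ is at most $1-\eta^2$ whenever $A\ne A'$ and $N$ is large.

**The averaged minimizer.** Take $L=\gamma\|w\|-\langle\chi(z,z'),w\rangle$ with $\gamma=\frac12\min_A\|\chi_A\|$. Each $w_m^*$ is a multiple of $\chi_{\mathcal S_m}$ with coefficient at least $1/2$. By the first two facts, $\|w^{\rm avg}\|\gtrsim V$. Since $\mathcal L(w)=\gamma\|w\|$, the excess risk is $\gtrsim V^2=1/(n\rho)$. This proves Theorem 3(b).

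**The individual minimizers.** Add one scalar coordinate, and a third block with orthonormal basis $(e_A)_{|A|\in I}$. We identify each vector with its embedding in the enlarged space. Let $\mathcal K$ be the convex cone generated by

$$v_A=\big(1,\ \chi_A/\|\chi_A\|,\ \eta e_A\big).$$

The projection of $\chi_A$ onto $\mathcal K$ is $p_A=\|\chi_A\|v_A/(2+\eta^2)$. Indeed, $\langle\chi_A-p_A,v_A\rangle=0$, and for $A'\ne A$,

$$\langle\chi_A-p_A,v_{A'}\rangle\le\frac{\|\chi_A\|}{2+\eta^2}\big[(1+\eta^2)(1-\eta^2)-1\big]\le0 .$$

Consider the loss

$$5\operatorname{dist}(w,\mathcal K)-\langle\chi(z,z'),w\rangle+\max_{A'\not\supseteq\{z,z'\}}|\langle e_{A'},w\rangle|.\tag{11}$$

On a training set $A$, the regularized empirical risk of the first two terms is minimized at $p_A$. This is because $\chi_A-p_A$ is normal to $\mathcal K$ at $p_A$ and has norm at most 5. The third term is nonnegative and vanishes at $p_A$ on all training pairs. Thus $p_A$ is the regularized minimizer for (11).

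Replace the third term by the loss of Lemma 4, with $g=\pm e_{A'}$ and $g^{zz'}=\mathbf 1[\{z,z'\}\not\subseteq A']\,g$. Assumptions 1 and 2 then hold up to constants, and the minimizers move by $o(1)$ by strong convexity. Moreover, $\mathcal L(w)\ge\max_A|\langle e_A,w\rangle|$ and $\mathcal L(0)=0$. For every $m\in I$ and large $N$,

$$\mathcal L(w_m^*)\ge\frac{\eta\|\chi_{\mathcal S_m}\|}{2+\eta^2}-o(1)\gtrsim\frac V{\sqrt n}=\frac1{n\sqrt\rho}.\qquad∎$$

### Proof of Proposition 1

The upper bound follows by substitution. For the lower bound, take the problem in (b) with parameters $G/2$ and $\sigma/2$, which leaves $\rho$ unchanged. Put $\epsilon=GD/(2\sqrt{nF})$, and add a coordinate $t$ with loss $(\epsilon/D)|t-D|$. Assumptions 1–3 hold, and every regularized minimizer has $t=\min\{D,\epsilon/(\lambda D)\}$.

If $\lambda\ge2\epsilon/D^2$, the new coordinate contributes at least $\epsilon/2$ to the excess risk. Otherwise, (b) contributes $\gtrsim G^2D^2/(\epsilon nF)\asymp\epsilon$. Both statements hold on one event for all $\lambda$. ∎

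### Proof of Theorem 4

**Upper bound.** We use the notation from the proof of Lemma 2. Each $b_{ij}$, and its expectation $b$, is nonnegative and $\beta$-smooth. Any such function satisfies

$$\|\nabla b(x)\|^2\le2\beta b(x),\qquad b(x')\le2b(x)+\beta\|x-x'\|^2.\tag{12}$$

Delete from $Q_n$ all pair terms involving $z_1$ or $z_2$, without renormalizing, and let $x'$ be the new minimizer. By strong convexity, $\lambda\|x_n-x'\|$ is at most the norm of the gradient of the deleted terms at $x_n$.

By the Hoeffding decomposition, the linear part of this gradient has second moment $\mathcal O(\sigma^2/n^2+G^2/n^3)=\mathcal O(V^2/n)$. By symmetry, (12) and (5), the remaining part has second moment at most $(4/n)^2\,2\beta\,\mathbb Eb_n(x_n)\lesssim\kappa V^2/n$. Hence

$$\beta\,\mathbb E\|x_n-x'\|^2\lesssim\kappa(1+\kappa)V^2/\lambda .$$

Since $\mathbb Eb(x')=\mathbb Eb_{12}(x')$, two applications of (12) give

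$$\mathbb Eb(x_n)\le4\,\mathbb Eb_n(x_n)+3\beta\,\mathbb E\|x_n-x'\|^2\lesssim(1+\kappa)^2V^2/\lambda .$$

The regularized expected risk of $w_n^*$ exceeds its minimum by $b(x_n)+\frac\lambda2\|x_n\|^2$. As $\|x_n\|\le\|\xi_n\|/\lambda$, the upper bound follows.

**Lower bound.** Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(t)=\min\{\beta t,5\}$. Write $\tilde w$ for the third block of $w$, and let $\Pi_{zz'}$ project it onto the coordinates $A\supseteq\{z,z'\}$. Replace (11) by

$$L=\psi(\operatorname{dist}(w,\mathcal K))-\langle\chi(z,z'),w\rangle+\psi(\|\tilde w-\Pi_{zz'}\tilde w\|).$$

This loss is convex, $\mathcal O(1)$-Lipschitz and $2\beta$-smooth, and $w^*=0$. The gradient of its last term differs from that of $\psi(\|\tilde w\|)$ by at most $10\|\Pi_{zz'}\tilde w\|/\|\tilde w\|$. The mean of this quantity over $z'$ is at most $10\sqrt{n/N}$. Since $\sigma>0$, Assumption 2 holds with $2\sigma$ for large $N$.

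On a training set $A$, the regularized minimizer for the first two terms is $(\beta p_A+\lambda\chi_A)/(\lambda(\beta+\lambda))$. The last term vanishes there on all training pairs, so this point is $w_n^*$. As $\beta\ge\lambda$, its $e_A$-coordinate is at least $cV/(\lambda\sqrt n)$ for an absolute constant $c>0$. A new pair lies inside $A$ with probability $o(1)$. Therefore

$$\mathcal L(w_n^*)\gtrsim\psi\Big(\frac{cV}{\lambda\sqrt n}\Big)\gtrsim\min\{\kappa,\sqrt\rho\}\frac{V^2}\lambda .$$

Rescaling the loss and $\lambda$ together, and halving the Huber curvature, gives the prescribed parameters at the cost of absolute constants. ∎
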